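# Aggregating Teams of Vacillatory Learners with Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine $\mathbf{TxtFex}^a_b$-identifies a language if, on each text for it, the machine eventually vacillates among at most $b$ grammars, each with at most $a$ errors. The bound $*$ means finitely many. Jain and Sharma showed that error-free teams with $b=2$, in which $m$ of $n$ members must succeed, can be replaced by one such machine exactly when $m/n>5/6$. We strengthen both halves of this theorem. Above $5/6$, a team with a finite error bound $a$ can be replaced by one machine with two final grammars and at most $29a$ errors. At $5/6$, no fixed error bound suffices, even for an error-free team.

If the single machine may make finitely many errors, we determine the least number of final grammars it needs, for every finite $b$ and all $m/n>1/2$. When the team has a finite error bound, this number is $\lfloor mb/(2m-n)\rfloor$. The cut-off for keeping $b$ grammars is then $(b+1)/(b+2)$. When the team's error bound is $*$, aggregation requires $m/n>2/3$, and the number is the chromatic number of a Hamming-distance graph. It equals $b^{2(n-m)+1}$ if $b\ge 2(n-m)+2$.

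## 1 Introduction

A team of $n$ learning machines succeeds on a language if at least $m$ of its members learn the language. The aggregation problem asks how large the success ratio $m/n$ must be before one machine can do the work of the team.

We consider learning from texts, that is, from listings of the elements of a language. In Gold's criterion $\mathbf{TxtEx}$ [7], a learner must settle on one correct grammar. In the vacillatory criterion $\mathbf{TxtFex}_b$, it may alternate forever among $b$ correct grammars. The criterion $\mathbf{TxtFex}^a_b$ also permits each final grammar to make $a$ errors, or *anomalies* (Case [2]; see also Osherson and Weinstein [14]).

Osherson, Stob and Weinstein [13] found the cut-off $2/3$ for $\mathbf{TxtEx}$, and Jain and Sharma [11] extended that result to anomalies. For vacillation, the closest earlier work is Jain and Sharma [10], whose main theorem gives the cut-off $5/6$ for $\mathbf{TxtFex}_2$. That theorem concerns two final grammars and no anomalies. We show that anomalies lead to three different answers. In the following summary $b$ is finite and $m/n>1/2$; at lower ratios none of the aggregations considered here is possible.

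First, suppose that both the team and the single machine have finite error bounds. We prove that, for every $a\in N$,
$$m/n>5/6\ \Longrightarrow\ \mathbf{Team}^m_n\mathbf{TxtFex}^a_2\subseteq\mathbf{TxtFex}^{29a}_2 .$$
We also prove that $\mathbf{Team}^5_6\mathbf{TxtFex}_2\not\subseteq\mathbf{TxtFex}^{a}_2$ for every $a\in N$. The case $a=0$ is the theorem of [10]. Both statements come from a result for arbitrary $b$: once a suitable constant-factor increase in errors is allowed, the number of final grammars needed is the same as in the error-free problem. The factor depends only on $b$ and $m/n$.

Second, suppose that the team has a finite error bound $a$, possibly zero, while the single machine may make any finite number of errors. We obtain
$$\mathbf{Team}^m_n\mathbf{TxtFex}^a_b\subseteq\mathbf{TxtFex}^*_c\iff c\ge\left\lfloor\frac{mb}{2m-n}\right\rfloor .$$
Thus $b$ grammars suffice exactly above the ratio $(b+1)/(b+2)$. For $b=2$, the cut-off falls from $5/6$ to $3/4$.

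Third, suppose that both error bounds are $*$. Aggregation is then impossible at ratios up to $2/3$. Above $2/3$, the number of grammars needed is the chromatic number of the graph on $\{1,\dots,b\}^m$ that joins words agreeing in at most $2(n-m)$ positions. For $b\ge2$ and a fixed ratio strictly between $2/3$ and $1$, this number grows exponentially with the size of the team. In the first two settings it is bounded independently of that size.

Section 2 gives the definitions. Section 3 recalls earlier results, develops common tools, and treats the three settings in order.

## 2 Preliminaries

### 2.1 Notation

We write $N=\{0,1,\dots\}$, $N^+=N-\{0\}$ and $[j]=\{1,\dots,j\}$. The r.e. set with grammar $i$ in a fixed acceptable numbering is $W_i$. Its finite part enumerated within $s$ steps is $W_{i,s}$. For the recursion theorems and the arithmetical hierarchy, see [15].

For $a\in N$, $A=^aB$ means that the symmetric difference of $A$ and $B$ has at most $a$ elements. $A=^*B$ means that it is finite. In general, "at most $*$" means "finitely many". An *$a$-grammar* for $L$ is an $i$ with $W_i=^aL$.

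### 2.2 Learning Machines

A *text* for an r.e. language $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numerical entries, $\mathrm{content}(T)$, is $L$. Its initial segment of length $t$ is $T[t]$. A *learning machine* is a total computable map from finite sequences to grammars.

For $b\in N^+\cup\{*\}$, let $\mathrm{Last}_b(\mathbf M,\sigma)$ be the set of the $b$ distinct grammars most recently output by $\mathbf M$ on initial segments of $\sigma$. If $b=*$, or if fewer than $b$ grammars have been output, it contains all of them.

### 2.3 Criteria of Learning

**Definition 1** [2] Let $a\in N\cup\{*\}$ and $b\in N^+\cup\{*\}$. A machine $\mathbf{TxtFex}^a_b$-*identifies* $L$ if, on every text for $L$, it outputs only finitely many distinct grammars, at most $b$ of them occur infinitely often, and those that do are $a$-grammars for $L$. The collection of classes so identified by a single machine is $\mathbf{TxtFex}^a_b$.

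We omit the superscript $0$. Note that $\mathrm{Last}_b(\mathbf M,T[t])$ converges whenever $T$ is a text for a language that $\mathbf M$ $\mathbf{TxtFex}^a_b$-identifies.

### 2.4 Team Learning

**Definition 2** Let $\mathbf I$ be a criterion and $1\le m\le n$. A class belongs to $\mathbf{Team}^m_n\mathbf I$ if there are $n$ machines such that each language in the class is $\mathbf I$-identified by at least $m$ of them.

## 3 Results

### 3.1 Previously Known Results

**Theorem 1** [10]

(a) If $m/n>5/6$, then $\mathbf{Team}^m_n\mathbf{TxtFex}_2=\mathbf{TxtFex}_2$.

(b) $\mathbf{Team}^5_6\mathbf{TxtFex}_2\not\subseteq\mathbf{TxtFex}_2$.

(c) For $i,b,c\in N^+$, $\mathbf{Team}^{i+1}_{2i+1}\mathbf{TxtFex}_b\subseteq\mathbf{TxtFex}_c$ if and only if $c\ge(i+1)b$.

Our proofs do not assume this theorem.

Ratios $m/n\le1/2$ are handled by Gold's example [7], the class consisting of $N$ and all finite sets. It belongs to $\mathbf{Team}^m_n\mathbf{TxtFex}_1$, since $m$ members can learn $N$ while another $m$ learn the finite sets. It does not belong to $\mathbf{TxtFex}^*_*$: a learner for all finite sets can be led, along a text for $N$, to conjecture finite sets infinitely often.

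### 3.2 Tools for Simulation and Diagonalization

Unless stated otherwise, we assume from now on that $n/2<m\le n$ and $b\in N^+$. Put
$$e=n-m,\qquad k=m-e=2m-n,\qquad w=\frac{mb}{k},\qquad V=[m]\times[b].$$

**Definition 3** A *table* is a map $p:V\to N$. Its $i$-th *row* consists of the grammars $p(i,1),\dots,p(i,b)$. A *quorum* is a set of $k$ elements of $V$ with distinct first coordinates. A word $x\in[b]^m$ *contains* the quorum $Q$ if $Q\subseteq\{(i,x_i)\mid i\in[m]\}$.

As in [10], a simulation begins by finding $m$ team members that converge.

**Lemma 1** *Let $a\in N\cup\{*\}$ and fix a team of $n$ machines. From $T[t]$ one can compute a table $p^t$ and a word $x^t\in[b]^m$ with the following property. Suppose that $T$ is a text for $L$ and at least $m$ members $\mathbf{TxtFex}^a_b$-identify $L$. Then $p^t$ converges to a table $p$, and for all large $t$ the word $x^t$ contains a quorum $G$ with $W_{p(v)}=^aL$ for all $v\in G$.*

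PROOF. Choose the $m$ members whose sets $\mathrm{Last}_b$ have gone unchanged for longest, breaking ties by index. List the chosen members by index. Row $i$ of $p^t$ lists the set $\mathrm{Last}_b$ of the $i$-th chosen member in increasing order, repeating its last entry if necessary. Let $x^t_i$ be the first position of that member's current output in the row.

At least $m$ of the sets $\mathrm{Last}_b$ converge. For any that do not, the time of the latest change tends to infinity. Hence the choice of members and the table converge. At least $m-e=k$ chosen members identify $L$, and eventually their outputs are all $a$-grammars for $L$. ∎

The next lemma chooses among finitely many candidate grammars. It extends the use of BestGram in [10].

**Lemma 2** *Suppose that an algorithm assigns to each finite sequence a nonempty finite list of pairs $(g,\Psi)$, where $g$ is a grammar and $\Psi$ is an index for a $\Pi^0_2$ condition on texts. There is a machine with the following property. If the lists converge on $T$ and some condition in the final list holds of $T$, then the machine eventually outputs only grammars that are paired in the final list with a condition that holds of $T$.*

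PROOF. Uniformly express each $\Psi$ as the assertion that a decidable test holds of $T[t]$ for infinitely many $t$. Output the grammar from a pair in the current list whose test has held most recently, or from the first pair if none has held. The time of the latest success tends to infinity for true conditions and is bounded for false ones. ∎

For finite $a$, the condition $W_g=^a\mathrm{content}(T)$ is $\Pi^0_2$, since it is equivalent to
$$(\forall s)(\exists t)\big[\mathrm{card}(W_{g,s}-\mathrm{content}(T[t]))+\mathrm{card}(\mathrm{content}(T[s])-W_{g,t})\le a\big].$$
Similarly, $W_g=^aW_h$ is $\Pi^0_2$.

All our lower bounds use one team. A *code* is a number $\langle0,\langle s,g_1,\dots,g_n\rangle\rangle$, and $s$ is its *serial number*. Numbers $\langle1,z\rangle$ are *data elements*. The machine $\mathbf R_i$ outputs the entry $g_i$ of the code with greatest serial number seen so far. It breaks ties by taking the largest code, and outputs $0$ before seeing a code.

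Let $\mathcal L^a$ be the class of languages that at least $m$ of $\mathbf R_1,\dots,\mathbf R_n$ $\mathbf{TxtFex}^a_b$-identify. Thus $\mathcal L^0\subseteq\mathcal L^a\in\mathbf{Team}^m_n\mathbf{TxtFex}^a_b$.

Given a table $p$, let $\mathrm{code}(s,x,q)$ be the code with serial number $s$ and entries
$$p(1,x_1),\dots,p(m,x_m),q,\dots,q.$$
A set or sequence is *proper* for $p$ if all its codes have this form. Since $k+e=m$, we have the following membership test.

(†) Suppose that $\mathrm{code}(s,x,q)$ is the unique code of greatest serial number in $L$, that $W_q=L$, and that $x$ contains a quorum $Q$ with $W_{p(v)}=^aL$ for all $v\in Q$. Then $L\in\mathcal L^a$.

The stage argument of [10] can now be carried out once for all three lower bounds.

**Definition 4** Fix $c\in N^+\cup\{*\}$. A *module* is an algorithm that receives a table $p$, a proper finite sequence $\sigma$, and a nonempty set $D$ of at most $c$ grammars. It enumerates proper sets $A_v\supseteq\mathrm{content}(\sigma)$, one for each $v\in V$.

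Our modules always start with $A_v=\mathrm{content}(\sigma)$.

**Lemma 3** *Suppose that $\mathbf M$ $\mathbf{TxtFex}^*_c$-identifies $\mathcal L^0$. Every module has an input $(p,\sigma,D)$ on which*

*(a) $A_v=W_{p(v)}$ for all $v\in V$, and*

*(b) $\mathbf M(\tau)\in D$ for every proper extension $\tau$ of $\sigma$.*

PROOF. By the $mb$-fold recursion theorem, we may use the table $p$ while enumerating the sets $W_{p(v)}$. Let $\sigma_0$ consist of one proper code, and start Stage 0.

Begin {Stage $s$}

1. Let $D_s=\mathrm{Last}_c(\mathbf M,\sigma_s)$. Enumerate $\mathrm{content}(\sigma_s)$ into every $W_{p(v)}$.
2. Run the module on $(p,\sigma_s,D_s)$, copying each $A_v$ into $W_{p(v)}$. In parallel, search for a proper $\tau\supseteq\sigma_s$ with $\mathbf M(\tau)\notin D_s$.
3. If such a $\tau$ is found, stop the module. Form $\sigma_{s+1}$ by appending to $\tau$ everything enumerated so far into any $W_{p(v)}$. Start Stage $s+1$.

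End {Stage $s$}

Suppose that every stage ends. Then $\bigcup_s\sigma_s$ is a text for a proper language $L$, and every entry of $p$ is a grammar for $L$. For $i\le m$, once $\mathbf R_i$ has seen a code of $L$, it outputs only entries of row $i$. Hence $L\in\mathcal L^0$. But $\mathrm{Last}_c(\mathbf M,\cdot)$ changes infinitely often on this text, a contradiction.

So some Stage $s$ never ends, and $(p,\sigma_s,D_s)$ is the required input. ∎

### 3.3 Aggregation with a Bounded Number of Anomalies

We reduce this case to a finite game in which anomalies play no part. It is a form of on-line chain partitioning [4]. It is also related to the games used to compare deterministic and randomized enumeration of sets, which go back to Martin and Solovay (see [16]).

**Definition 5** The *quorum game with $c$ colors* proceeds in rounds $t=1,2,\dots$. In round $t$, Spoiler names a quorum $Q_t$, and Painter gives the round a color from $[c]$. For $s<t$, write $s\prec t$ if there is an increasing sequence of rounds from $s$ to $t$ in which consecutive quorums intersect. A color is *legal* in round $t$ if every earlier round $s$ of that color satisfies $s\prec t$. Painter wins by playing legally forever.

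For each color $j$, put $S_j=V$ if $j$ is unused. Otherwise, let $s$ be the latest round of color $j$, and let $S_j$ be the union of the quorums $Q_t$ played so far with $s\preceq t$. Since $\prec$ is transitive, color $j$ is legal for a new quorum $Q$ exactly when $Q\cap S_j\ne\emptyset$. Playing $j$ replaces $S_j$ by $Q$, and replaces each other $S_i$ that meets $Q$ by $S_i\cup Q$.

This is a safety game with finitely many positions $(S_1,\dots,S_c)$. One of the players therefore has a computable winning strategy.

Put
$$K=8+2(w-1)(4\lfloor w\rfloor-1).$$
Since $w\ge1$, we have $K\le8w^2$.

**Lemma 4** *Suppose that Painter wins with $c$ colors, and let $a\in N$. From a table $p$ one can compute grammars for sets $C_1,\dots,C_c$ with the following property. Whenever $G$ is a quorum and $W_{p(v)}=^aL$ for all $v\in G$, some $C_j$ differs from $L$ on at most $Ka$ elements.*

PROOF. We play a quorum when its members appear to describe nearly the same set, and add their majority vote to the set chosen by Painter. Errors could accumulate along a long sequence of moves. They stay bounded because such a sequence always has a short subsequence with the same effect.

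Write $U_v=W_{p(v)}$ and $U_{v,s}=W_{p(v),s}$. Maintain finite *snapshots* $H_v\subseteq U_v$, initially empty. Examine the quorums cyclically, one at each step.

Begin {Step $s$, examining $Q$}

1. Test whether $\mathrm{card}(H_u-U_{v,s})\le2a$ for all $u,v\in Q$. If not, end the step.
2. Play $Q$ as Spoiler's next move, and let $j$ be the reply of Painter's strategy.
3. Enumerate into $C_j$ every element belonging to more than $k/2$ of the sets $H_u$, $u\in Q$.
4. Replace $H_u$ by $U_{u,s}$ for each $u\in Q$.

End {Step $s$}

Let $G$ and $L$ be as in the statement. Some quorum meeting $G$ is played infinitely often. Otherwise the snapshots of members of $G$ would stabilize, and $G$ itself would eventually pass every test. Fix a quorum $P$, an element $g\in P\cap G$, and a color $j$ such that $P$ is played with color $j$ infinitely often.

*Missing elements.* The snapshots of each $u\in P$ exhaust $U_u$. The tests therefore give $\mathrm{card}(U_g-U_u)\le2a$, and hence $\mathrm{card}(L-U_u)\le3a$, for all $u\in P$. An element of $L-C_j$ is absent from at least $k/2$ of these $k$ sets. Consequently,
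$$\mathrm{card}(L-C_j)\le6a. \tag{1}$$

*Extra elements.* Let round $t$ have color $j$, let $u\in Q_t$, and let $H$ be the snapshot of $u$ at the start of that round. We claim that
$$\mathrm{card}(H-L)\le(4\lfloor w\rfloor-1)a. \tag{2}$$

Since $P$ is later played with color $j$, there are rounds $t=t_1<\dots<t_\ell$ such that consecutive terms of
$$Q_{t_1},\dots,Q_{t_\ell},G$$
intersect. Take $\ell\ge1$ as small as possible. Then nonconsecutive terms are disjoint. Since $V$ contains at most $\lfloor w\rfloor$ disjoint quorums, taking alternate terms gives $\ell+1\le2\lfloor w\rfloor$.

Put $u_0=u$. Choose $u_i\in Q_{t_i}\cap Q_{t_{i+1}}$ for $0<i<\ell$, and choose $u_\ell\in Q_{t_\ell}\cap G$. For $i<\ell$, let $X_i$ be the snapshot of $u_i$ at the start of round $t_{i+1}$. Put $X_\ell=U_{u_\ell}$. The test and the snapshot update in round $t_i$ give
$$\mathrm{card}(X_{i-1}-X_i)\le2a\qquad(1\le i\le\ell).$$
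As $X_0=H$ and $X_\ell=^aL$, we obtain $\mathrm{card}(H-L)\le(2\ell+1)a$. This proves (2).

For each $u\in V$, let $Y_u$ be the union of the snapshots of $u$ used in votes for $C_j$. These snapshots increase, so (2) also bounds $\mathrm{card}(Y_u-L)$. For $u\in G$ we have the better bound $a$. Each element of $C_j-L$ belongs to more than $k/2$ of the sets $Y_u$. Therefore
$$\mathrm{card}(C_j-L)\le\frac2k\Big(ka+(mb-k)(4\lfloor w\rfloor-1)a\Big)=(K-6)a.$$
Adding (1) proves the lemma. ∎

**Theorem 2** *Let $m/n>1/2$ and $b,c\in N^+$. The following are equivalent.*

*(a) $\mathbf{Team}^m_n\mathbf{TxtFex}_b\subseteq\mathbf{TxtFex}_c$.*

*(b) $\mathbf{Team}^m_n\mathbf{TxtFex}_b\subseteq\mathbf{TxtFex}^{a}_c$ for some $a\in N$.*

*(c) Painter wins the quorum game with $c$ colors.*

*(d) $\mathbf{Team}^m_n\mathbf{TxtFex}^a_b\subseteq\mathbf{TxtFex}^{\lfloor Ka\rfloor}_c$ for every $a\in N$.*

PROOF. The implications (d) ⇒ (a) ⇒ (b) are immediate.

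For (c) ⇒ (d), apply Lemma 4 to the tables of Lemma 1. Pair the grammar for $C_j$ with the condition $C_j=^{\lfloor Ka\rfloor}\mathrm{content}(T)$. On a text for a language learned by the team, this list of $c$ pairs converges and contains a true condition. Lemma 2 supplies the machine.

For (b) ⇒ (c), suppose that $\mathbf M$ $\mathbf{TxtFex}^a_c$-identifies $\mathcal L^0$ but Spoiler has a winning strategy. The following module follows that strategy, treating the members of $D$ as distinct colors.

Begin {Round $t$}

1. Obtain $Q_t$ from the strategy, and choose a word $x$ containing it.
2. Let $B_t$ consist of $2a+1$ new data elements and $\mathrm{code}(s,x,q_t)$, where $s$ exceeds all serial numbers in $\sigma$ and in earlier rounds. By the recursion theorem, choose $q_t$ to be a grammar for
$$L_t=\mathrm{content}(\sigma)\cup\bigcup_{r\preceq t}B_r.$$
3. Enumerate $L_t$ into $A_v$ for each $v\in Q_t$.
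4. Search for $d\in D$ and a number $h$, greater than those found in earlier rounds, such that $W_{d,h}=^aL_t$. If they are found, give round $t$ the color $d$ and start the next round.

End {Round $t$}

Every color found in step 4 is legal. Indeed, if an earlier round $r$ has color $d$, then $W_{d,h}$ contains at least $a+1$ elements of $B_r$. Unless $r\prec t$, all these elements lie outside $L_t$, contradicting $W_{d,h}=^aL_t$. Since Spoiler's strategy wins, the search in some round $t$ never ends.

Take the input given by Lemma 3, and consider this last round. Any earlier round that added elements to $A_v$, for $v\in Q_t$, precedes $t$ under $\prec$. Thus $W_{p(v)}=A_v=L_t$ for all $v\in Q_t$, and $L_t\in\mathcal L^0$ by (†).

No $d\in D$ is an $a$-grammar for the finite set $L_t$, since the search would find it. By Lemma 3(b), $\mathbf M$ fails on every text for $L_t$ that extends $\sigma$. This is a contradiction. ∎

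We can now strengthen Theorem 1(a) and (b).

**Theorem 3** *Let $1\le m\le n$ and $a\in N$.*

*(a) If $m/n>5/6$, then $\mathbf{Team}^m_n\mathbf{TxtFex}^a_2\subseteq\mathbf{TxtFex}^{29a}_2$.*

*(b) If $m/n\le5/6$, then $\mathbf{Team}^m_n\mathbf{TxtFex}_2\not\subseteq\mathbf{TxtFex}^a_2$.*

PROOF. The two strategies below are game versions of the combinatorial arguments in [10].

(a) Here $2\le w<5/2$, so $K<29$. Also, every subset of $V$ with at least $3k/2$ elements meets every quorum. Call such a subset *large*. Each $S_j$ always has at least $k$ elements. Painter maintains the condition that either some $S_j$ is large or $S_1\cap S_2=\emptyset$. This holds initially. Let $Q$ be the next quorum.

*Case 1:* Some set, say $S_2$, is large. If $Q$ meets $S_1$, play color 1, and $S_2$ remains large. Otherwise play color 2, which makes the sets disjoint.

*Case 2:* The sets are disjoint. Their union is large, so $Q$ meets at least one of them. If it meets only one, play that color, preserving disjointness. If it meets both, one of them, say $S_2$, contains at most $k/2$ elements of $Q$. Play color 1. The new set $S_2\cup Q$ is large.

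Thus Painter wins, and Theorem 2 applies.

(b) First let $m=5$ and $n=6$, so that $k=4$. Number $V$ so that its rows are $\{0,1\},\{2,3\},\dots,\{8,9\}$. Spoiler plays $\{0,2,4,6\}$ and then $\{3,5,7,9\}$. These need different colors, say 1 and 2. Spoiler next plays $\{0,2,7,9\}$. If Painter answers 1, then $\{1,4,6,8\}$ misses both $S_1$ and $S_2$. If Painter answers 2, then $\{1,3,5,8\}$ misses both. So Spoiler wins, and Theorem 2 gives the separation.

In general, $m/n\le5/6$ means $n\le6e$, where $e=n-m$. Take $e$ copies of each member of a five-out-of-six team, and retain any $n$ of these machines. At most $e$ fail on any language learned by the original team. Hence $\mathbf{Team}^5_6\mathbf{TxtFex}_2\subseteq\mathbf{Team}^m_n\mathbf{TxtFex}_2$, and the separation carries over. ∎

Felsner [4] proved that an order of width at most $r$, presented so that each new point is maximal on arrival, can be partitioned on-line into $r(r+1)/2$ chains. The order $\prec$ is presented in this way. Its width is at most $\lfloor w\rfloor$, since incomparable rounds have disjoint quorums. The conditions of Theorem 2 therefore hold with $c=\lfloor w\rfloor(\lfloor w\rfloor+1)/2$, which depends only on $b$ and $m/n$.

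### 3.4 Aggregation into $\mathbf{TxtFex}^*_c$

We next keep a finite error bound for the team but allow the single machine finitely many errors. A grammar can now copy different table entries at different times, provided that it eventually stays among finite variants of one language. The following lemma arranges this. Its list of pairs is a latest appearance record, in the sense of Gurevich and Harrington [8].

**Lemma 5** *Let $E$ be a graph on $V$ whose edges are specified by $\Pi^0_2$ conditions, and let $c=\lfloor w\rfloor$. Uniformly in these conditions, one can compute maps $\pi_t:[c]\to V$, for $t\in N$, such that*

*(a) for each $j$, there is a component $X_j$ of $E$ containing $\pi_t(j)$ for all large $t$, and*

*(b) every component with at least $k$ vertices is one of the $X_j$.*

PROOF. Give each unordered pair of vertices a decidable test that succeeds at infinitely many times exactly when the pair is an edge. Maintain a list of all pairs. At time $t$, move those whose tests succeed to the end, leaving the others in order. From some time on, the list begins with all the nonedges, in a fixed order.

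To compute $\pi_t$, start with the complete graph on $V$, and give its single component the *pointers* $1,\dots,c$. Delete the pairs one at a time, in the order of the current list. Maintain the condition that each component $X$ holds at least $\lfloor\mathrm{card}(X)/k\rfloor$ pointers.

When $X$ splits into $X'$ and $X''$, let $X'$ be the part containing the least vertex of $X$ in a fixed ordering. Give $X'$ the least $\lfloor\mathrm{card}(X')/k\rfloor$ pointers of $X$, and give the rest to $X''$. The condition is preserved because
$$\lfloor\mathrm{card}(X')/k\rfloor+\lfloor\mathrm{card}(X'')/k\rfloor\le\lfloor\mathrm{card}(X)/k\rfloor.$$
After all deletions, each pointer $j$ belongs to a single vertex. This vertex is $\pi_t(j)$.

For all large $t$, the computation is the same up to the point at which exactly the nonedges have been deleted. The remaining graph is then $E$, and each component with at least $k$ vertices holds a pointer. Later deletions keep every pointer inside its component of $E$. ∎

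**Theorem 4** *Let $m/n>1/2$, $a\in N$ and $b,c\in N^+$. Then*
$$\mathbf{Team}^m_n\mathbf{TxtFex}^a_b\subseteq\mathbf{TxtFex}^*_c\iff c\ge\left\lfloor\frac{mb}{2m-n}\right\rfloor.$$

PROOF. For the simulation, it suffices to take $c=\lfloor w\rfloor$. Given a table $p$, join distinct $u,v\in V$ when $W_{p(u)}=^{2a}W_{p(v)}$. Apply Lemma 5 and define
$$C_j=\bigcup_{t\in N}W_{p(\pi_t(j)),t}.$$
A grammar for $C_j$ is computable from $p$ and $j$.

The set $C_j$ is the union of a finite set and those $W_{p(v)}$ for which $\pi_t(j)=v$ infinitely often. These vertices $v$ lie in one component, so their sets are finite variants of one another. Hence $C_j=^*W_{p(v)}$ for each such $v$.

For every $j\in[c]$ and $v\in V$, pair the grammar for $C_j$ with the $\Pi^0_2$ condition
$$\pi_t(j)=v\text{ for infinitely many }t,\quad\text{and}\quad W_{p(v)}=^{2amb}\mathrm{content}(T).$$
If this condition holds, then $C_j=^*\mathrm{content}(T)$.

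Form these lists from the tables of Lemma 1, and let $T$ be a text for a language $L$ learned by the team. The final table has a quorum of $a$-grammars for $L$. Its vertices are pairwise adjacent, so they lie in a component $X$ with at least $k$ vertices. For every $v\in X$, the set $W_{p(v)}$ differs from $L$ on at most $a+2a(mb-1)\le2amb$ elements.

Some pointer eventually stays in $X$, and so visits some vertex of $X$ infinitely often. Thus the final list contains a true condition. The list involves at most $c$ grammars, so Lemma 2 gives a $\mathbf{TxtFex}^*_c$-learner.

For the converse, suppose that $\mathbf M$ $\mathbf{TxtFex}^*_c$-identifies $\mathcal L^0$. List $V$ as
$$(1,1),\dots,(m,1),(1,2),\dots,(m,2),\dots,(m,b).$$
Since $k\le m$, any $k$ consecutive terms form a quorum. We therefore have disjoint quorums $Q_1,\dots,Q_{\lfloor w\rfloor}$. Choose words $x^j$ containing them, and pairwise disjoint infinite recursive sets $Z_j$ of data elements.

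Consider the module that puts, for $v\in Q_j$,
$$A_v=L_j=\mathrm{content}(\sigma)\cup Z_j\cup\{\mathrm{code}(s,x^j,q_j)\}.$$
Here $s$ exceeds all serial numbers in $\sigma$, and the recursion theorem supplies $q_j$ with $W_{q_j}=L_j$. The other sets $A_v$ remain equal to $\mathrm{content}(\sigma)$.

On the input given by Lemma 3, each $L_j$ belongs to $\mathcal L^0$ by (†). Hence $D$ contains a $*$-grammar for each $L_j$. No two of these languages are finite variants of each other, so $c\ge\mathrm{card}(D)\ge\lfloor w\rfloor$. ∎

**Corollary 1** *For $1\le m\le n$, $a\in N$ and $b\in N^+$,*
$$\mathbf{Team}^m_n\mathbf{TxtFex}^a_b\subseteq\mathbf{TxtFex}^*_b\iff \frac mn>\frac{b+1}{b+2}.$$

PROOF. For $m/n>1/2$, the inequality is equivalent to $w<b+1$. The remaining ratios were treated in Section 3.1. ∎

### 3.5 Aggregation for $\mathbf{TxtFex}^*_b$

When the team's error bound is $*$, correctness of a grammar is no longer a $\Pi^0_2$ condition. We show that the best a single machine can then do is to sort the team's possible current outputs into fixed classes.

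**Definition 6** For $m/n>2/3$, let $\chi$ be the least number of classes in a partition of $[b]^m$ such that any two words in one class agree in at least $2e+1$ positions.

The assumption $m/n>2/3$ says that $m\ge2e+1$, so such partitions exist. Equivalently, $\chi$ is the chromatic number of the graph joining words at Hamming distance at least $m-2e$. These graphs are studied in [3, 9].

**Theorem 5** *Let $b,c\in N^+$.*

*(a) If $m/n>2/3$, then $\mathbf{Team}^m_n\mathbf{TxtFex}^*_b\subseteq\mathbf{TxtFex}^*_c$ if and only if $c\ge\chi$.*

*(b) If $m/n\le2/3$, then $\mathbf{Team}^m_n\mathbf{TxtFex}^*_b\not\subseteq\mathbf{TxtFex}^*_*$.*

PROOF. We begin with the simulation in (a). Fix a partition with $\chi$ classes. For a table $p$ and a class $F$, define
$$C_F=\big\{z\ \big|\ (\exists x\in F)\,[\,z\in W_{p(i,x_i)}\text{ for at least }k\text{ values of }i\,]\big\}.$$

Suppose that some $y\in F$ contains a quorum $G$ of $*$-grammars for $L$. All but finitely many $z$ are classified correctly by every grammar of this quorum. Consider such a $z$. If $z\in L$, then $y$ witnesses $z\in C_F$. Now suppose $z\notin L$. Each $x\in F$ agrees with $y$ in at least $2e+1$ rows, and at least $e+1$ of these are rows of $G$. Thus $z\in W_{p(i,x_i)}$ for at most $m-e-1=k-1$ values of $i$, and $z\notin C_F$. Hence $C_F=^*L$.

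On $T[t]$, the single machine computes $p^t$ and $x^t$ by Lemma 1. It outputs the grammar for $C_F$ obtained from $p^t$, where $F$ is the class of $x^t$. If the team learns $\mathrm{content}(T)$, the machine eventually uses at most $\chi$ grammars, all of them $*$-grammars for that language.

We prove the two negative statements together. By Section 3.1, we may assume $m/n>1/2$. Suppose that $\mathbf M$ $\mathbf{TxtFex}^*_c$-identifies $\mathcal L^*$, where $c<\chi$ in case (a) and $c=*$ in case (b). We shall make $\mathbf M$ output one grammar infinitely often on texts for two infinitely different languages. A priority ordering determines which two texts are used.

On input $(p,\sigma,D)$, the module chooses a finite set $I$ and words $x^\alpha$, $\alpha\in I$, with the following property:

(‡) Every map from $I$ to $D$ gives the same value to some distinct $\alpha,\beta$ whose words agree in at most $2e$ positions.

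In case (a), take all words of $[b]^m$. In case (b), we have $m\le2e$, so take $\mathrm{card}(D)+1$ copies of one word.

A *conflict* is a triple $\kappa=(\alpha,\beta,d)$, where $d\in D$, $\alpha\ne\beta$, and $x^\alpha,x^\beta$ agree in at most $2e$ positions. For each conflict, fix disjoint quorums $P_\kappa$ contained in $x^\alpha$ and $Q_\kappa$ contained in $x^\beta$. To obtain them, cover the positions of agreement by two sets of $e$ rows. Omit the first set from $x^\alpha$ and the second from $x^\beta$. Also fix a linear order on the finitely many conflicts.

The module builds increasing finite sequences $\tau_\alpha$, $\alpha\in I$. Let $L_\alpha$ be the content of the limit of $\tau_\alpha$. By the recursion theorem, the module may use a grammar $q_\alpha$ for $L_\alpha$. Initially $\tau_\alpha$ is $\sigma$ followed by $\mathrm{code}(s,x^\alpha,q_\alpha)$, where $s$ exceeds all serial numbers in $\sigma$.

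Begin {Round $t$}

1. Find a conflict $\kappa_t=(\alpha,\beta,d)$ with $\mathbf M(\tau_\alpha)=\mathbf M(\tau_\beta)=d$. If none exists, stop.
2. Choose a new data element $z_t$. Append it to $\tau_\beta$, and enumerate it into $A_v$ for all $v\in Q_{\kappa_t}$.
3. For each $r<t$ with $\kappa_r>\kappa_t$, *release* $z_r$: append it to every $\tau_\gamma$, and enumerate it into every $A_v$.
4. Append $\#$ to every $\tau_\gamma$, and start the next round.

End {Round $t$}

Take the input given by Lemma 3. The sequences $\tau_\gamma$ are proper extensions of $\sigma$, so $\mathbf M$ maps them into $D$. By (‡), every round is completed, and their limits are texts.

Let $\kappa=(\alpha,\beta,d)$ be the least conflict that occurs infinitely often. Let $B$ be the set of released elements, and let $Z=\{z_t\mid\kappa_t=\kappa\}$. Every $z_t$ with $\kappa_t>\kappa$ is eventually released. Only finitely many rounds have $\kappa_t<\kappa$, so only finitely many elements of $Z$ are released. Thus $Z-B$ is infinite. Since $\alpha\ne\beta$ and $P_\kappa\cap Q_\kappa=\emptyset$, we also have
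$$L_\alpha=^*B=^*A_v\quad(v\in P_\kappa),\qquad L_\beta=^*B\cup Z=^*A_v\quad(v\in Q_\kappa).$$

By Lemma 3(a) and (†), both $L_\alpha$ and $L_\beta$ belong to $\mathcal L^*$. The machine $\mathbf M$ outputs $d$ infinitely often on a text for each. Hence $L_\alpha=^*W_d=^*L_\beta$, which is impossible because $Z-B$ is infinite. ∎

The following estimates use standard facts about Hamming space. The first is known; see [3, 9].

**Proposition 1** *Let $m/n>2/3$ and $b\ge2$.*

*(a) $\chi\le b^{2e+1}$, with equality if $b\ge2e+2$.*

*(b) $\chi\ge\exp\big((2e+1)^2/(2m)\big)$.*

*(c) If $e\ge1$, then $\chi>b$.*

PROOF. (a) For the upper bound, classify words by their first $2e+1$ letters. For equality, use the following theorem of Ahlswede and Khachatrian [1] and Frankl and Tokushige [6], which completed work of Frankl and Füredi [5]. If $m\ge t$ and $b\ge t+1$, a subset of $[b]^m$ whose words pairwise agree in at least $t$ positions has at most $b^{m-t}$ elements. Apply this to each class with $t=2e+1$.

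(b) Let $F$ be a class. Write $x+j$ for the word obtained by adding $j$ modulo $b$ to every letter of $x$. The Hamming distance from a word to $F$ is zero on $F$ and at least $2e+1$ on $F+1$. On one of these two sets, it therefore deviates from its mean over $[b]^m$ by at least $(2e+1)/2$, in a fixed direction.

Changing one letter changes this distance by at most one. By the bounded differences inequality [12], a one-sided deviation of at least $\delta$ has probability at most $\exp(-2\delta^2/m)$. The two sets have equal size, so
$$\mathrm{card}(F)\le b^m\exp\big(-(2e+1)^2/(2m)\big).$$

(c) Suppose that $b$ classes suffice. The words $x,x+1,\dots,x+(b-1)$ pairwise agree nowhere, so they occupy all $b$ classes. A word differing from $x$ in one position agrees with each $x+j$, $0<j<b$, in at most one position. It must therefore lie in the class of $x$. Changing letters one at a time puts all words in one class, a contradiction. ∎

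**Corollary 2** *Let $1\le m\le n$.*

*(a) For finite $b\ge2$, $\mathbf{Team}^m_n\mathbf{TxtFex}^*_b=\mathbf{TxtFex}^*_b$ if and only if $m=n$.*

*(b) $\mathbf{Team}^m_n\mathbf{TxtFex}^*_*=\mathbf{TxtFex}^*_*$ if and only if $m/n>2/3$.*

PROOF. Part (a) follows from Theorem 5 and Proposition 1(c), the case $m=n$ being trivial. Necessity in (b) follows from Theorem 5(b).

For sufficiency in (b), choose $m$ members as in Lemma 1, using $\mathrm{Last}_*$. Output a grammar for the set of elements enumerated by more than half of their current conjectures. Only finitely many tuples of conjectures occur, and eventually at least $k>m/2$ entries of each tuple are $*$-grammars for the target. The majority is then a finite variant of the target. ∎

## 4 Conclusion

The table collects the results for finite $a$ and $b$. Its two middle columns give the success ratios at which the single machine needs no more final grammars than a team member. The last column assumes $m/n>1/2$.

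| Team errors | Single machine errors | $b=2$ | $b\ge3$ | Least number of final grammars |
|---|---|---|---|---|
| $a$ | any fixed finite bound $\ge\lfloor Ka\rfloor$ | $>5/6$ | as without errors | least $c$ for which Painter wins |
| $a$ | $*$ | $>3/4$ | $>\frac{b+1}{b+2}$ | $\lfloor mb/(2m-n)\rfloor$ |
| $*$ | $*$ | $1$ only | $1$ only | $\chi$ if $m/n>2/3$; none otherwise |

We have not evaluated the quorum game for general $b$, and we do not claim that the error factors $29$ and $K$ are optimal. In the last row, Theorem 5 identifies the answer for all parameters, while the closed form $b^{2(n-m)+1}$ is asserted only for $b\ge2(n-m)+2$.
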